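\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\hb}{\widehat{\beta}}

\title{\textbf{Grouped Variable Selection with Data-Dependent Labels: The Exact Price of Label Invariance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Group labels can lower the error of a sparse regression estimator, but they may have been produced by someone who has seen the data. In this paper we determine how much an estimator can gain from correct labels if it must keep the label-free minimax rate, across sparsity levels, under arbitrary data-dependent labels. For orthonormal designs we find the whole attainable region with exact constants. Multiplying the minimax risk by $c<1$ under correct labels costs a factor $1+(1-\sqrt{c})^{2}$ under the worst labels. In addition, with $s=p^{\alpha}$ true covariates and $\alpha<1/2$, the risk has a floor of order $s\log p$ that even perfect labels cannot remove. The floor is given by an obstacle problem for subharmonic functions and behaves like $(4/\pi)s\log(p/s^{2})$ as $\alpha$ approaches $1/2$. The same problem yields the sharp boundary for certifying the number of non-zero normal means. For Gaussian designs with $p\gg n$ we obtain the optimal rate, whose transition occurs near $s=\sqrt{n}$. In variable selection, we show that such labels cannot lower the required signal strength to first order.
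\end{abstract}

\section{Introduction}
Covariates in high-dimensional regression often come with group labels, and a large literature shows how to profit from them. In this paper we ask how much of that profit survives when the origin of the labels cannot be trusted. We consider the model
\begin{eqnarray}
\label{model}
y=\sum_{k=1}^{m}X_{G_{k}}\beta_{G_{k}}+\epsilon=X\beta+\epsilon,\qquad \epsilon\sim\text{Normal}(0,I_{n\times n}),
\end{eqnarray}
where $G=\{G_{1},\ldots,G_{m}\}$ is a partition of $\{1,\ldots,p\}$. The noise variance is known and scaled to one. If $\beta$ has $s$ non-zero entries and the design is well conditioned, the minimax value of $\E\|X(\hb-\beta)\|_{2}^{2}$ is of order $s\log(ep/s)$. If those entries lie in $r$ groups of size $q$, the order drops to
\begin{eqnarray}
\label{grouprate}
s\log(erq/s)+r\log(em/r).
\end{eqnarray}
This benefit was established for the group lasso \cite{yl06} in \cite{hz10,lpvt11}, and in the presence of within-group sparsity in \cite{ag13,czz22,lzy23,zlly23}. In all of this work $G$ is fixed before the noise is drawn.

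Yen and Yen \cite{yy11} asked for something more. They studied the maximum a posteriori estimator under a nested spike and slab prior and saw in simulations that it suffers when covariates are mislabeled. They gave an error bound that improves when the groups fit the signal. They also gave a label-invariance theorem, according to which the estimate is asymptotically unchanged when $G$ is replaced by an arbitrary partition. The two results use different tunings. The weight on the group penalty is of order $\sqrt{n\log p}$ in the first and $o(\log n)$ in the second. It remained open whether one estimator can benefit from good labels and be insensitive to arbitrary ones.

The question matters because labels need not be independent of the response. Groups may be revised after a first analysis, and a database of annotations may have been compiled from the very cohort under study. A wrong partition chosen in advance does no harm to a suitably built estimator. A partition that has seen $y$ can collect large noise values into a group that looks exactly like a true one.

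We call an estimator label-robust if it keeps the label-free minimax rate, across sparsity levels, however the labels depend on the data. We then find the smallest risk that such an estimator can have under correct labels. Our main result, Theorem \ref{thm_region}, concerns orthonormal designs with $s=p^{\alpha+o(1)}$, $rq/s=p^{\kappa+o(1)}$ and $r=o(s)$. Measure risks as multiples of the label-free minimax risk. Then the value $c$ under correct labels and the value $\rho<\infty$ under the worst labels can be attained together if and only if
\begin{eqnarray}
\label{region}
c\geq\frac{\max(\kappa,x_{\alpha}^{2})}{1-\alpha}\qquad\text{and}\qquad\rho\geq 1+(1-\sqrt{c})_{+}^{2}.
\end{eqnarray}
The number $x_{\alpha}$ is positive exactly when $\alpha<1/2$. It is the signal strength at which the data alone can certify how many coefficients are non-zero. We identify it through an obstacle problem in the complex plane. Near $\alpha=1/2$ it lies strictly between the detection boundary \cite{dj04} and the boundary obtained by counting exceedances \cite{mr06}.

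Further we will show that, for every design, any group-based estimator can be made label-robust at the cost of a constant factor and an additive term of order $\sqrt{n\log n}$. For Gaussian designs with $p\gg n$ the resulting rate is optimal. Finally, we will show that once false discoveries have to be controlled under all labels, correct labels no longer lower the first-order threshold for variable selection.

Section \ref{sec_method} defines the risks, the boundary $x_{\alpha}$ and the estimators. Section \ref{sec_asym} states the risk bounds, and Section \ref{sec_disc} discusses their scope. The theorems are proved in the appendices.

\section{Notation}
We write $S=\{j:\beta_{j}\neq 0\}$, $\Theta(d)=\{\beta:|S|\leq d\}$ and $q_{k}=|G_{k}|$. We put
$$L=\log p,\qquad t_{d}=\sqrt{2\log(ep/d)},\qquad\psi(d)=d\,t_{d}^{2}.$$
Under an orthonormal design, the minimax risk over $\Theta(d)$ is $(1+o(1))\psi(d)$ when $d/p\rightarrow 0$ \cite{djhs92}. The variable $Z$ is standard normal with density $\phi$, and $ST_{\tau}(z)=\text{sign}(z)(|z|-\tau)_{+}$. A complex number $w$ is always written $w=a+ib$. Limits are taken as $p\rightarrow\infty$, and $C$ is a constant that does not depend on $p$ and may change from line to line.

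\section{Estimation with data-dependent labels}\label{sec_method}
\subsection{Model}
An estimator is a function $\hb(y,G)$ of the response and the partition, and it may also use $X$. Let $q$ divide $p$ and let $r\leq s\leq rq\leq p$. We say that $G$ is correct for $\beta$ if all its groups have size $q$ and $r$ of them cover $S$. Every $\beta\in\Theta(s)$ has a correct partition, and we fix one, $G(\beta)$, that depends only on $S$. We study the two risks
\begin{eqnarray}
R(\hb)&=&\sup_{\beta\in\Theta(s)}\ \max_{G\text{ correct for }\beta}\ \E\|X\{\hb(y,G)-\beta\}\|_{2}^{2},\nonumber\\
R_{d}^{*}(\hb)&=&\sup_{\beta\in\Theta(d)}\ \E\max_{G}\|X\{\hb(y,G)-\beta\}\|_{2}^{2}.\label{robustrisk}
\end{eqnarray}
The maximum in (\ref{robustrisk}) runs over all partitions and stands inside the expectation, so the labels may depend on $y$. Define
$$\rho(\hb)=\max_{1\leq d\leq p/L}\frac{R_{d}^{*}(\hb)}{\psi(d)}.$$
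A sequence of estimators is \emph{label-robust} if $\rho(\hb)$ stays bounded. We let $\rho^{\circ}(\hb)$ denote the same ratio with the maximum over $G$ taken outside the expectation. It describes labels that are wrong but fixed in advance.

Standard estimators are far from label-robust. Take $X=I$ and $\beta=0$, sort the covariates by $|y_{j}|$, and cut the list into groups of size $q$. For the group lasso with threshold $\lambda\sqrt{q}$, each group whose entries all exceed $\lambda+1$ in absolute value adds at least $q$ to the loss. The expected loss is thus at least $p\,\PP(|Z|>\lambda+1)-q$. This is of order $p$ when $\lambda$ is bounded and $q=o(p)$. Likewise, the estimator of \cite{yy11} with penalty weights $\rho_{1},\rho_{2}$ and no ridge term retains every group in which all $y_{j}^{2}$ exceed $\rho_{1}+\rho_{2}/\sqrt{q}$.

\subsection{Counting the true covariates}
Our estimator will let the labels say where the true covariates are, but not how many there are. We therefore need to know when that number can be certified without labels.

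For $0<\alpha<1/2$ put $\nu=1/2-\alpha$. Let $\mathcal{H}_{\alpha}$ be the set of subharmonic functions $h$ on $\mathbb{C}$ such that, for all real $a$ and $b$,
\begin{eqnarray}
\label{obstacle}
h(a)\leq 0,\qquad h(a+ib)\leq b^{2}+\min(a^{2}-\nu,\ \alpha/2).
\end{eqnarray}
Define
\begin{eqnarray}
\label{boundary}
H_{\alpha}(x)=\sup_{h\in\mathcal{H}_{\alpha}}h(x),\qquad x_{\alpha}=\inf\{x>0:H_{\alpha}(x)=0\},
\end{eqnarray}
and set $x_{\alpha}=0$ for $1/2\leq\alpha<1$.

To interpret (\ref{obstacle}), consider a count of the form $\sum_{j}g(y_{j})$, and think of $h$ as the rescaled logarithm of the modulus of the entire function $v\mapsto\E g(v+Z)$. The first constraint says that no covariate is counted much more than once. The two terms in the minimum reflect the variance due to the redundant covariates and to the true ones.

\begin{theorem}
\label{thm_boundary}
For $0<\alpha<1/2$,
$$\frac{2}{\pi}(1-2\alpha)\leq x_{\alpha}^{2}\leq 1-2\alpha.$$
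The ratio $x_{\alpha}^{2}/(1-2\alpha)$ tends to $2/\pi$ as $\alpha\rightarrow 1/2$ and to $1$ as $\alpha\rightarrow 0$.
\end{theorem}

\begin{theorem}
\label{thm_count}
Assume that $\log s/\log p\rightarrow\alpha\in(0,1)$.
\begin{itemize}
\item[\textbf{i.}] Let $x>x_{\alpha}$. There are $\eta>0$ and functions $g=g_{p}$ such that $f(v)=\E g(v+Z)$ satisfies, for large $p$ and uniformly in $v\in\mathbb{R}$,
\begin{eqnarray}
&&\sup|g|\leq p^{\alpha/2-\eta},\qquad\E g(Z)^{2}\leq p^{2\alpha-1-2\eta},\qquad f(0)=0,\label{count1}\\
&&\I\{|v|\geq x\sqrt{2L}\}-o(1)\leq f(v)\leq 1+o(1).\label{count2}
\end{eqnarray}
\item[\textbf{ii.}] Let $0<x<x_{\alpha}$. There are priors $\Pi_{0}$ and $\Pi_{1}$ on $\mathbb{R}^{p}$ under which the laws of $\beta+\epsilon$ have total variation distance $o(1)$, and under which the following holds with probability tending to one. Under $\Pi_{0}$, $|S|\leq 3s/L$. Under $\Pi_{1}$, $|S|\leq s$ and at least $(1-4/L)s$ entries equal $x\sqrt{2L}$.
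\end{itemize}
\end{theorem}

Both proofs are in Appendix \ref{app_a}. The next corollary does not involve groups.

\begin{corollary}
\label{cor_test}
Let $y=\beta+\epsilon$ and $\log s/\log p\rightarrow\alpha\in(0,1/2)$. Consider testing $\beta\in\Theta(s/2)$ against the alternative that $\beta\in\Theta(2s)$ has at least $s$ entries of absolute value at least $x\sqrt{2L}$. The smallest possible sum of the two maximal error probabilities tends to $0$ if $x>x_{\alpha}$ and to $1$ if $0<x<x_{\alpha}$.
\end{corollary}

\emph{Proof of Corollary \ref{cor_test}.} If $x>x_{\alpha}$, reject when $\sum_{j}g(y_{j})>3s/4$. The variance of this sum is $o(s^{2})$ by (\ref{count1}), so (\ref{count2}) and Chebyshev's inequality give the claim. If $x<x_{\alpha}$, use part ii with $2s$ in place of $s$.\qed

\subsection{Parameter estimation}
\subsubsection{Orthonormal designs}
If $X^{T}X=I$, then $X^{T}y$ is sufficient, and we may take $y=\beta+\epsilon\in\mathbb{R}^{p}$. The tuning parameters are $s$, two levels $x>x^{\prime}>x_{\alpha}$ and a small $\eta\in(0,1)$. Let $\tau=x\sqrt{2L}$ and $M=\lceil 4/\eta\rceil$.
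\begin{itemize}
\item[\textbf{1.}] \emph{Select without labels.} Put $\lambda_{i}=(1+\eta)t_{\min(i,\overline{d})}$, where $\overline{d}=2\lfloor p/L\rfloor$. Order the data as $|y|_{(1)}\geq\cdots\geq|y|_{(p)}$ and find the largest $i$ with $|y|_{(i)}\geq\lambda_{i}$. Let $K$ index the $i$ largest entries, with $K=\emptyset$ if there is no such $i$.
\item[\textbf{2.}] \emph{Count without labels.} Let $N=\sum_{j}g(y_{j})$, with $g$ from Theorem \ref{thm_count} at level $x^{\prime}$. Put $\widehat{s}=\lfloor N\rfloor\,\I\{N\geq s/L\}$.
\item[\textbf{3.}] \emph{Let the labels propose.} Put $n_{k}=M\max(1,q_{k}p^{\eta-x^{2}})$. Call group $k$ prominent if at least $Mn_{k}$ of its members have $|y_{j}|>\tau$. Let $P$ be the set of such members of prominent groups.
\item[\textbf{4.}] \emph{Accept at most the count.} Let $A$ consist of the $\min(\widehat{s},|P|)$ members of $P$ with the largest $|y_{j}|$.
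\end{itemize}
The estimator is
\begin{eqnarray}
\label{est1}
\hb_{j}=y_{j}\,\I\{j\in K\}+ST_{\tau}(y_{j})\,\I\{j\in A\setminus K\}.
\end{eqnarray}

\subsubsection{General designs}
For a general $X$ we certify the loss of a label-free estimator instead of a count. Draw an independent $\epsilon^{\prime}\sim\text{Normal}(0,I_{n\times n})$. Then $y+\epsilon^{\prime}$ and $y-\epsilon^{\prime}$ are independent, each with law $\text{Normal}(X\beta,2I)$. From $y+\epsilon^{\prime}$ compute a label-free estimator $\overline{\beta}$ with
\begin{eqnarray}
\label{base}
\sup_{\beta\in\Theta(d)}\E\|X(\overline{\beta}-\beta)\|_{2}^{2}\leq C\psi(d),\qquad 1\leq d\leq p.
\end{eqnarray}
Penalized least squares satisfies (\ref{base}) for every $X$ with an absolute constant \cite{bm01}. Define $\widehat{D}\geq 0$ by
$$\widehat{D}^{2}=\Big(\|y-\epsilon^{\prime}-X\overline{\beta}\|_{2}^{2}-2n-8\sqrt{n\log n}\Big)_{+}.$$
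Given any group-based estimator $\widetilde{\beta}=\widetilde{\beta}(y,G)$, put
\begin{eqnarray}
\label{est2}
\hb=\overline{\beta}+\min\bigg\{1,\frac{\widehat{D}}{\|X(\widetilde{\beta}-\overline{\beta})\|_{2}}\bigg\}(\widetilde{\beta}-\overline{\beta}),
\end{eqnarray}
where $0/0=1$. Averaging over $\epsilon^{\prime}$ removes the randomization and, by convexity, increases neither risk.

\subsection{Connection with other approaches}
Doing well under a hypothesis while limiting the maximum risk is an idea of Hodges and Lehmann \cite{hl52}; see also \cite{bickel84}. Estimator (\ref{est2}) is a limited translation rule in the sense of \cite{em71}. In that literature the hypothesis does not depend on the noise. Protection against all data-dependent choices is the principle of \cite{berk13}, where the aim is inference. Step 1 is a conservative form of the false discovery rate thresholding in \cite{abdj06}.

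Estimating a loss from an independent copy of the data is a standard device for adaptive confidence sets \cite{rv06,nv13}. The known limits of such sets are the closest precedent for Theorem \ref{thm_general}. Its lower bound combines the change of measure in \cite{bl96} with a second moment calculation as in \cite{itv10}.

For the counting problem, the lower confidence bound of Meinshausen and Rice \cite{mr06} is consistent when $x^{2}>1-2\alpha$. Cai, Jin and Low \cite{cjl07} reach the detection boundary, which is $x^{2}=(1-2\alpha)/2$ for $1/4\leq\alpha<1/2$, when all non-zero means are equal. Carpentier and Verzelen \cite{cv19} allow arbitrary means and find the rates for testing sparsity up to constants. Corollary \ref{cor_test} gives the constant, and shows that near $\alpha=1/2$ it is neither of the two earlier values. The use of duality and analytic continuation for lower bounds follows the approach described in \cite{pw19}.

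\section{Asymptotic analysis}\label{sec_asym}
\subsection{$l_{2}$ estimation error}
We begin with a finite sample inequality that holds for every design.

\begin{theorem}
\label{thm_ineq}
Take any prior on $\Theta(s)$ with finite second moment, and let $B=\E\|X\beta-\E(X\beta\,|\,y)\|_{2}^{2}$ be its Bayes risk without labels. Then every estimator satisfies
$$R_{s}^{*}(\hb)\geq B+\Big(\sqrt{B}-\sqrt{R(\hb)}\Big)_{+}^{2}.$$
\end{theorem}

The labels used in the proof require no knowledge of $\beta$. They are obtained by drawing a vector from the posterior and grouping its support.

\textbf{Assumption 1.} We have $X^{T}X=I$, $r/s\rightarrow 0$, $\log s/\log p\rightarrow\alpha\in(0,1)$ and $\log(rq/s)/\log p\rightarrow\kappa$.

Here $\kappa\in[0,1-\alpha]$ measures how many redundant covariates the active groups contain. Perfect labels, with $rq=s$, have $\kappa=0$.

\begin{theorem}
\label{thm_region}
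Let Assumption 1 hold and let $0\leq c,\rho<\infty$.
\begin{itemize}
\item[\textbf{i.}] There is a sequence of estimators with
$$\limsup R(\hb)/\psi(s)\leq c\qquad\text{and}\qquad\limsup\rho(\hb)\leq\rho$$
if and only if (\ref{region}) holds.
\item[\textbf{ii.}] If $\rho(\hb)$ is replaced by $\rho^{\circ}(\hb)$, the condition becomes $c\geq\kappa/(1-\alpha)$ and $\rho\geq 1$.
\end{itemize}
\end{theorem}

Appendix \ref{app_b} contains the proofs of both theorems. Part ii shows that wrong labels as such cost nothing to first order. The whole price in part i comes from dependence on the data.

\begin{corollary}
\label{cor_floor}
Under Assumption 1, the smallest value of $\limsup R(\hb)/(s\log p)$ over label-robust sequences is $2\max(\kappa,x_{\alpha}^{2})$. It is attained with $\limsup\rho(\hb)\leq 2$. If $\limsup\rho(\hb)\leq 1$, then $R(\hb)\geq(1-o(1))\psi(s)$.
\end{corollary}

\emph{Proof of Corollary \ref{cor_floor}.} We have $\psi(s)\sim 2(1-\alpha)s\log p$. In (\ref{region}), the bound on $\rho$ never exceeds $2$, and it equals $1$ only if $c\geq 1$. For the last claim, note that the proof of Theorem \ref{thm_region} applies along any subsequence.\qed

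So an estimator that is asymptotically minimax under all labels gains nothing from correct ones. Accepting twice the minimax risk buys the largest possible gain, and no larger constant buys more. If $\alpha<1/2$, the gain is limited to a constant factor however good the labels are.

\subsection{Label robustness under general designs}
Let $R_{\text{opt}}=\inf_{\widetilde{\beta}}R(\widetilde{\beta})$ be the best risk under correct labels when no robustness is required. For well-conditioned designs its order is (\ref{grouprate}) \cite{czz22,zlly23}; our proofs do not use this fact.

\begin{theorem}
\label{thm_general}
\begin{itemize}
\item[\textbf{i.}] For every $X$ with $n\geq 2$ and every $\widetilde{\beta}$, estimator (\ref{est2}) satisfies $R_{d}^{*}(\hb)\leq C\psi(d)$ for all $1\leq d\leq p$, and
$$R(\hb)\leq C\min\Big\{\psi(s),\ R(\widetilde{\beta})+\sqrt{n\log n}\Big\}$$
for all $(s,r,q)$. Here $C$ is an absolute constant.
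\item[\textbf{ii.}] Let $X$ have independent $\emph{Normal}(0,1/n)$ entries, with expectations taken over $X$ as well. For all $\xi>0$ and $\rho<\infty$ there are $c_{0},s_{0}>0$ with the following property. If $n^{1+\xi}\leq p\leq n^{1/\xi}$ and $\min(n,s)\geq s_{0}$, then every estimator with $\rho(\hb)\leq\rho$ satisfies
$$R(\hb)\geq c_{0}\min\Big\{\psi(s),\ R_{\emph{opt}}+\sqrt{n\log n}\Big\}.$$
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app_c}. The bounds behind part i hold for each $(X,\beta,G)$, so they may be averaged over $X$, and the two parts match. In the setting of part ii, labels cannot improve the rate when $s\leq\sqrt{n/\log n}$. The full group rate (\ref{grouprate}) is available once $s\geq\sqrt{n\log n}$.

\subsection{Variable selection}
Labels fixed in advance can weaken the signal conditions needed for support recovery \cite{llzy25}. We now show that labels which may depend on the data cannot do so to first order. Let $\Theta_{x}$ contain the vectors with exactly $s$ non-zero entries, each of absolute value at least $x\sqrt{2\log(p/s)}$. For a selection rule $\widehat{S}(y,G)$ define
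$$\text{TPR}=\inf_{\beta\in\Theta_{x}}\min_{G\text{ correct for }\beta}\E\frac{|\widehat{S}\cap S|}{s},\qquad
\text{FDR}^{*}=\sup_{\beta\in\Theta_{x}}\E\max_{G}\frac{|\widehat{S}\setminus S|}{\max(|\widehat{S}|,1)}.$$

\begin{theorem}
\label{thm_select}
Assume that $X^{T}X=I$ and $p/s\rightarrow\infty$. If $0<x<1$, every selection rule has $\emph{FDR}^{*}\geq\emph{TPR}-o(1)$. If $x>1$, a rule that ignores the labels has $\emph{TPR}\rightarrow 1$ and $\emph{FDR}^{*}\rightarrow 0$.
\end{theorem}

This result, proved in Appendix \ref{app_c}, has no transition at $s=\sqrt{p}$. A certified count bounds the squared error that false labels can cause. It does not show that the covariates they point to are the right ones.

\section{Discussion}\label{sec_disc}
We have determined to what extent the two aims of \cite{yy11}, a gain from groups and insensitivity to labels, can be met together. The argument is not tied to partitions. Apart from the term $\kappa$, the lower bounds hold for any side information that is a function of $\beta$ when it is correct. The bounds on $R_{d}^{*}$ hold for any proposed set $P$ and any pilot $\widetilde{\beta}$.

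Several limitations remain. We have no closed form for $x_{\alpha}$ between its two limits, and for $\alpha<1/2$ the counting function $g$ comes from an existence theorem. Exact constants are obtained only for orthonormal designs, with an estimator tuned to the sparsity at which the gain is sought. The term $\sqrt{n\log n}$ relies on a known noise variance.

\appendix
\section{Proof of Theorems \ref{thm_boundary} and \ref{thm_count}}\label{app_a}
We use the maximum principle, the Phragm\'en--Lindel\"of principle and the three lines theorem for subharmonic functions \cite{ransford95}. We also use the following case of the Ohsawa--Takegoshi extension theorem \cite{ohsawa88}. There is an absolute constant $C$ such that, if $\Phi$ is subharmonic on $\mathbb{C}$ and $\Phi(w_{0})>-\infty$, then some entire function $E$ satisfies
\begin{eqnarray}
\label{ot}
E(w_{0})=1,\qquad\int_{\mathbb{C}}\frac{|E(w)|^{2}e^{-\Phi(w)}}{(1+|w-w_{0}|^{2})^{2}}\,da\,db\leq Ce^{-\Phi(w_{0})}.
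\end{eqnarray}

\emph{Proof of Theorem \ref{thm_boundary}.} \textbf{The upper bound.} Let $u=\sqrt{2\nu}$ and $h(w)=b^{2}-(u-|a|)_{+}^{2}$. This is the sum of the harmonic function $b^{2}-a^{2}$ and a convex function of $a$, so it is subharmonic. It satisfies (\ref{obstacle}) because $a^{2}+(u-|a|)_{+}^{2}\geq u^{2}/2=\nu$. Since $h(u)=0$, we get $x_{\alpha}^{2}\leq 2\nu=1-2\alpha$.

\textbf{The lower bound.} Let $x_{0}=\sqrt{4\nu/\pi}$ and $\Omega=\{w:a>0,\ a^{2}-b^{2}>x_{0}^{2}/2\}$. With the principal square root, define
$$h_{0}(w)=2\,\text{Re}\int_{x_{0}}^{w}\sqrt{x_{0}^{2}-\zeta^{2}}\,d\zeta.$$
This function is harmonic on $\Omega^{\prime}=\Omega\setminus[x_{0},\infty)$ and extends continuously by zero to the slit $[x_{0},\infty)$. On the hyperbola $\partial\Omega$ we have $w^{2}+\overline{w}^{2}=x_{0}^{2}$, so $\partial h_{0}/\partial w=\overline{w}$. Thus $h_{0}$ and $|w|^{2}-\nu$ have the same gradient on $\partial\Omega$. At the vertex,
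$$h_{0}(x_{0}/\sqrt{2})=x_{0}^{2}/2-\pi x_{0}^{2}/4=x_{0}^{2}/2-\nu.$$
Hence $h_{0}=|w|^{2}-\nu$ on all of $\partial\Omega$.

Let $h\in\mathcal{H}_{\alpha}$. Then $h-h_{0}$ is subharmonic on $\Omega^{\prime}$, at most zero on $\partial\Omega^{\prime}$, and at most $C(1+|w|^{2})$ everywhere. The upper and lower halves of $\Omega^{\prime}$ lie in sectors of opening $\pi/4$, and $h-h_{0}$ is bounded above on their boundaries. By the Phragm\'en--Lindel\"of principle it is bounded above on $\Omega^{\prime}$. The maximum principle for functions bounded above now gives $h\leq h_{0}$ there. So $H_{\alpha}(x)\leq h_{0}(x)<0$ for $x_{0}/\sqrt{2}<x<x_{0}$. For $0<x\leq x_{0}/\sqrt{2}$ we have $H_{\alpha}(x)\leq x^{2}-\nu<0$. Therefore $x_{\alpha}^{2}\geq x_{0}^{2}=(2/\pi)(1-2\alpha)$.

\textbf{The limit $\alpha\rightarrow 1/2$.} Construct $h_{0}$ as above with $\nu$ replaced by $1$. Extend it to $-\Omega$ by symmetry, and by $|w|^{2}-1$ between the two branches of the hyperbola. The extension is continuously differentiable across the hyperbola. On the slits its derivative in $b$ jumps upward, from $-2(a^{2}-x_{0}^{2})^{1/2}$ to $2(a^{2}-x_{0}^{2})^{1/2}$. Hence it is subharmonic on $\mathbb{C}$. It is at most zero on $\mathbb{R}$.

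We also have $h_{0}\leq|w|^{2}-1$. To see this, write $\sqrt{x_{0}^{2}-w^{2}}=a^{\prime}+ib^{\prime}$ for $w\in\Omega^{\prime}$. Then $a^{\prime}b^{\prime}=-ab$ and $a^{\prime 2}-b^{\prime 2}<a^{2}-b^{2}$, which force $a^{\prime}\leq a$. So the derivative of $|w|^{2}-1-h_{0}$ in $a$, which is $2(a-a^{\prime})$, is non-negative, and this function vanishes on $\partial\Omega$.

Fix $\theta\in(0,1)$. Let $\chi:\mathbb{C}\rightarrow[0,1]$ be smooth, compactly supported and equal to one on $|w|\leq 2$. By letting $\chi$ vary slowly in $\log|w|$, we can make $|w||\nabla\chi|+|w|^{2}|\Delta\chi|$ uniformly as small as we wish. Since $|h_{0}|\leq C(1+|w|^{2})$ and $|\nabla h_{0}|\leq C(1+|w|)$, the function
$$h_{1}=\theta\chi h_{0}+(1-\theta)b^{2}$$
is then subharmonic. It is at most zero on $\mathbb{R}$ and vanishes at $\sqrt{4/\pi}$. It is bounded above by $|w|^{2}-\theta$ and by $b^{2}+C_{\theta}$ for some constant $C_{\theta}$. So $(\nu/\theta)h_{1}(w\sqrt{\theta/\nu})$ belongs to $\mathcal{H}_{\alpha}$ once $\nu C_{\theta}/\theta\leq\alpha/2$, and then $x_{\alpha}^{2}\leq 4\nu/(\pi\theta)$. Let $\alpha\rightarrow 1/2$ and then $\theta\rightarrow 1$.

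\textbf{The limit $\alpha\rightarrow 0$.} Let $h\in\mathcal{H}_{\alpha}$ and $u=\sqrt{1-\alpha}$. By the three lines theorem, $\sup_{b}\{h(a+ib)+a^{2}-b^{2}\}$ is convex in $a$. By (\ref{obstacle}) it is at most $\alpha/2$ at $a=u/2$, and at most $u^{2}+\alpha/2$ at $a=u$. Interpolation gives $h(x)\leq\alpha/2-(u-x)^{2}$ on $[u/2,u]$. If $\alpha<1/3$, then also $h(x)\leq x^{2}-\nu<0$ on $(0,u/2]$. Hence $x_{\alpha}\geq\sqrt{1-\alpha}-\sqrt{\alpha/2}$, which tends to one.\qed

\medskip
\emph{Proof of Theorem \ref{thm_count}, part i.} If $\alpha\geq 1/2$, take $\I\{|u|>x\sqrt{2L}/2\}$ and subtract its mean under the standard normal law. The resulting function has variance at most $p^{-x^{2}/4}$ and all the stated properties.

Let $\alpha<1/2$. Choose $x_{0}\in(0,x)$ with $H_{\alpha}(x_{0})=0$, and $0<\delta<\min(x_{0},1)$ with $x_{0}+2\delta\leq x$. Put
$$\gamma=\delta^{2}/4,\qquad\theta=1-2\gamma,\qquad\iota=\gamma\min(\delta^{2},\alpha,\nu)/6.$$
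Take $h\in\mathcal{H}_{\alpha}$ with $h(x_{0})\geq-\iota$. The maximum principle on the strips $0<\pm b<1$ gives $h(a+ib)\leq 2|b|$ for $|b|\leq 1$. We measure observations in units of $\sqrt{2L}$. The noise then has density $\phi_{L}(u)=\sqrt{L/\pi}\,p^{-u^{2}}$, and it exceeds $u\geq 0$ with probability at most $p^{-u^{2}}$.

\textbf{An entire probability density.} Apply (\ref{ot}) with $\Phi=\theta Lh$ and $w_{0}=x_{0}$, and define
$$f_{0}(w)=E(w)\,\overline{E(\overline{w})}\,p^{-\gamma(w-x_{0})^{2}}.$$
This function is entire, it is non-negative on $\mathbb{R}$, and $f_{0}(x_{0})=1$. Bound $|E(w)|^{2}$ by its mean over the disc of radius $\{L(1+|w|)\}^{-1}$ around $w$. Our upper bounds on $h$ vary by $O(1/L)$ on this disc. With $Q(w)=CL^{2}p^{\iota}(1+|w|)^{6}$, we obtain
\begin{eqnarray}
|f_{0}(w)|&\leq&Q(w)\,p^{(1-\gamma)b^{2}+\theta\min(a^{2}-\nu,\,\alpha/2)-\gamma(a-x_{0})^{2}},\label{f0a}\\
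|f_{0}(w)|&\leq&Q(w)\,p^{-\gamma(a-x_{0})^{2}}\qquad\text{if }|b|\leq 1/L.\label{f0b}
\end{eqnarray}
By (\ref{f0b}) and Cauchy's estimate, $|f_{0}^{\prime}|\leq CL^{3}p^{\iota}$ on $[x_{0}-1,x_{0}+1]$. Hence $\int_{\mathbb{R}}f_{0}\geq(CL^{3}p^{\iota})^{-1}$. For large $p$, the density $f_{1}=f_{0}/\int_{\mathbb{R}}f_{0}$ therefore obeys (\ref{f0a}) and (\ref{f0b}) with $Q(w)$ replaced by $p^{3\iota}(1+|w|)^{6}$. Since $3\iota<\gamma\delta^{2}$, its mass outside $[x_{0}-\delta,x_{0}+\delta]$ is $o(1)$.

\textbf{Deconvolution.} For real $u$ define
$$g_{1}(u)=\sqrt{L/\pi}\int_{\mathbb{R}}f_{1}(a+ib)\,p^{(a+ib-u)^{2}}\,db.$$
By (\ref{f0a}) the integrand decays like $p^{-\gamma b^{2}}$, up to a polynomial factor. So by Cauchy's theorem the integral does not depend on $a$. It is real because $f_{1}$ is real on $\mathbb{R}$. The choice $a=u$ and the mean value property give
$$(\phi_{L}*g_{1})(v)=\iint f_{1}(v+a+ib)\,\phi_{L}(a)\phi_{L}(b)\,da\,db=f_{1}(v).$$
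The choices $a=u$ and $a=u/2$ give, respectively,
\begin{eqnarray}
|g_{1}(u)|&\leq&C(1+|u|)^{6}\,p^{3\iota+\theta\alpha/2-\gamma(u-x_{0})^{2}},\label{g1a}\\
|g_{1}(u)|&\leq&C(1+|u|)^{6}\,p^{3\iota+u^{2}/2-\theta\nu}.\label{g1b}
\end{eqnarray}

\textbf{Truncation.} Let $g_{2}(u)=g_{1}(u)\I\{u\geq 0\}$. On $v\geq 0$, the difference $f_{1}-\phi_{L}*g_{2}$ equals $\phi_{L}*(g_{1}-g_{2})$. On $v<0$, we bound it by $f_{1}+\phi_{L}*|g_{2}|$. In both convolutions the noise has to carry $u$ across the origin. Therefore, by (\ref{g1b}),
\begin{eqnarray}
\label{trunc}
\int|f_{1}-\phi_{L}*g_{2}|\leq\int_{-\infty}^{0}f_{1}+\int|g_{1}(u)|\,p^{-u^{2}}du\leq o(1)+Cp^{3\iota-\theta\nu}=o(1).
\end{eqnarray}

\textbf{Integration.} Let $g_{3}(u)=\int_{-\infty}^{u-\delta}g_{2}$, and let $F$ be the distribution function of $f_{1}$. By (\ref{trunc}), $(\phi_{L}*g_{3})(v)=F(v-\delta)+o(1)$ uniformly in $v$. By (\ref{g1a}),
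$$\sup|g_{3}|\leq Cp^{3\iota+\theta\alpha/2}\leq Cp^{\alpha/2-\gamma\alpha/2}.$$
Since $g_{3}$ vanishes on $u\leq\delta$, (\ref{g1b}) yields
\begin{eqnarray*}
\int g_{3}^{2}\phi_{L}&\leq&C\sqrt{L}\,p^{6\iota-2\theta\nu}\int_{\delta}^{\infty}(1+u)^{14}p^{(u-\delta)^{2}-u^{2}}du\\
&\leq&Cp^{6\iota-2\theta\nu-\delta^{2}}\ \leq\ Cp^{2\alpha-1-\delta^{2}/4}.
\end{eqnarray*}
Finally put $g(u)=g_{3}(u)+g_{3}(-u)-2\int g_{3}\phi_{L}$. Its mean at $v$ is $F(|v|-\delta)+o(1)$, and is exactly zero at $v=0$. Returning to the original units gives (\ref{count1}) and (\ref{count2}) for all sufficiently small $\eta$.\qed

\medskip
\emph{Proof of Theorem \ref{thm_count}, part ii.} Here $\alpha<1/2$. Put $t=x\sqrt{2L}$, $\omega=(1-3/L)s/p$ and $D_{0}=\sqrt{p}/(sL)$. Write $\phi^{z}(u)=\phi(u-z)$. Let $\phi_{*}$ be the density of the sum of independent standard Cauchy and normal variables, so that $\phi_{*}(u)\geq\{C(1+u^{2})\}^{-1}$. We work in the Hilbert space with norm
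$$\|\varphi\|^{2}=\int\frac{|\varphi|^{2}}{W},\qquad W=\frac{1}{2}\Big(\phi+\frac{\omega}{L}\phi_{*}\Big).$$
For $z=z_{1}+iz_{2}$ we have $|\phi^{z}|=e^{z_{2}^{2}/2}\phi^{z_{1}}$. Keeping one term of $W$ at a time, we find
\begin{eqnarray}
\label{normbound}
\|\phi^{z}-\phi\|\leq Ce^{z_{2}^{2}/2}\min\Big\{e^{z_{1}^{2}/2},\ (1+|z_{1}|)\sqrt{L/\omega}\Big\}.
\end{eqnarray}

\textbf{Approximating one spike.} Let $\mathcal{C}$ be the set of functions $\int(\phi^{v}-\phi)\,d\mu(v)$, where $\mu$ is a finitely supported signed measure on $\mathbb{R}$ with total variation at most $1/L$. We claim that, for large $p$, the distance from $\phi^{t}-\phi$ to $\mathcal{C}$ is at most $D_{0}$.

Suppose this fails for infinitely many $p$. The set $\mathcal{C}$ is convex and symmetric. So there is a real unit vector $\varphi$ such that $f(v)=\int\varphi\,(\phi^{v}-\phi)/W$ satisfies
$$f(t)\geq D_{0}+L^{-1}\sup_{v\in\mathbb{R}}|f(v)|.$$
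The function $f$ extends to an entire function with $f(0)=0$ and $|f(z)|\leq\|\phi^{z}-\phi\|$. Hence $F(z)=f(z)/\{zf(t)\}$ is entire. We use (\ref{normbound}) for $|z|\geq 1$ and the maximum modulus principle for $|z|\leq 1$. Since $D_{0}\rightarrow\infty$, for large $p$ this gives
$$\sup_{\mathbb{R}}|F|\leq L,\qquad|F(z)|\leq CD_{0}^{-1}e^{z_{2}^{2}/2}\min\Big\{e^{z_{1}^{2}/2},\sqrt{L/\omega}\Big\}.$$
Now $D_{0}^{-1}=p^{-\nu+o(1)}$ and $D_{0}^{-1}\sqrt{L/\omega}=p^{\alpha/2+o(1)}$. So, for suitable constants $\delta_{p}\rightarrow 0$, the function $L^{-1}\log|F(\sqrt{2L}\,w)|-\delta_{p}$ belongs to $\mathcal{H}_{\alpha}$. Its value at $x$ tends to zero because $F(t)=1/t$. Thus $H_{\alpha}(x)=0$, which contradicts $x<x_{\alpha}$.

\textbf{The two priors.} Choose $\mu=\mu_{+}-\mu_{-}$ whose element of $\mathcal{C}$ is within $2D_{0}$ of $\phi^{t}-\phi$. Under both priors the coordinates are independent and identically distributed. Under $\Pi_{0}$ a coordinate receives the measure $\omega\mu_{+}$. Under $\Pi_{1}$ it receives $\omega\mu_{-}$ and an atom of mass $\omega$ at $t$. Both priors add $\omega/L$ times the Cauchy law and put the remaining mass at zero.

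The two densities of $\beta_{j}+\epsilon_{j}$ are at least $W$, and their difference is $\omega\{\phi^{t}-\phi-\int(\phi^{v}-\phi)\,d\mu\}$. So their chi-square divergence is at most $4\omega^{2}D_{0}^{2}\leq 4/(pL^{2})$. The divergence between the $p$-fold products is at most $e^{4/L^{2}}-1=o(1)$, and hence the total variation distance tends to zero.

The mean of $|S|$ is at most $2s/L$ under $\Pi_{0}$ and at most $(1-1/L)s$ under $\Pi_{1}$. Under $\Pi_{1}$, the mean number of entries equal to $t$ is at least $(1-3/L)s$. These counts are binomial with standard deviation at most $\sqrt{s}=o(s/L)$, which gives the remaining claims.\qed

\section{Proof of Theorems \ref{thm_ineq} and \ref{thm_region}}\label{app_b}
\emph{Proof of Theorem \ref{thm_ineq}.} Draw $\beta$ from the prior and $y$ from (\ref{model}). Given $y$, draw $\beta^{\prime}$ from the posterior, independently of $\beta$. Let $U=X\hb(y,G(\beta^{\prime}))$ and $U_{0}=\E(X\beta\,|\,y)$. The pair $(\beta^{\prime},y)$ has the same law as $(\beta,y)$. Therefore $\E\|U-X\beta^{\prime}\|_{2}^{2}\leq R(\hb)$ and $\E\|U_{0}-X\beta^{\prime}\|_{2}^{2}=B$. The triangle inequality gives
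$$\E\|U-U_{0}\|_{2}^{2}\geq\Big(\sqrt{B}-\sqrt{R(\hb)}\Big)_{+}^{2}.$$
Since $U$ and $\beta$ are independent given $y$, we also have $R_{s}^{*}(\hb)\geq\E\|U-X\beta\|_{2}^{2}=B+\E\|U-U_{0}\|_{2}^{2}$.\qed

\medskip
\emph{Proof of Theorem \ref{thm_region}.} \textbf{A block prior.} We use a standard prior for sparse means. Suppose $p^{\prime}/s\rightarrow\infty$ and fix $\theta\in(0,1)$. Among $p^{\prime}$ coordinates form $s$ disjoint blocks of size $\lfloor p^{\prime}/s\rfloor$. In each block set one uniformly chosen coordinate equal to $t=\theta\sqrt{2\log(p^{\prime}/s)}$, and set all other coordinates to zero.

Let $\pi_{j}=\PP(j\in S\,|\,y)$ and let $J$ be the chosen coordinate of the first block. Within a block, the $\pi_{j}$ are ordered as the $y_{j}$. So $\pi_{J}$ is at most the reciprocal of the number of $j$ in the block with $y_{j}\geq y_{J}$. Since $\theta<1$, this number tends to infinity in probability. Hence
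\begin{eqnarray}
\label{block}
\E\sum_{j}\pi_{j}^{2}=s\,\E\pi_{J}=o(s),
\end{eqnarray}
and the Bayes risk is $t^{2}(s-\E\sum_{j}\pi_{j}^{2})=(1-o(1))st^{2}$.

\textbf{Necessity.} Place the block prior on $r$ fixed groups, so that $p^{\prime}=rq$, and let $\theta\rightarrow 1$. This gives $c\geq\kappa/(1-\alpha)$ when $\kappa>0$, and the case $\kappa=0$ is trivial. The choice $p^{\prime}=p$ gives $\rho\geq 1$ in part ii. Together with Theorem \ref{thm_ineq}, it gives $\rho\geq 1+(1-\sqrt{c})_{+}^{2}$ in part i.

It remains to obtain the floor in part i. Let $0<x<x_{\alpha}$ and take the priors of Theorem \ref{thm_count}. Couple $(\beta^{0},y^{0})$ and $(\beta^{1},y^{1})$, drawn under $\Pi_{0}$ and $\Pi_{1}$, so that $\PP(y^{0}=y^{1})\rightarrow 1$. Since $\rho(\hb)$ is bounded and $\psi(3s/L)=o(sL)$, Markov's inequality shows that
$$\max_{G}\|\hb(y^{0},G)-\beta^{0}\|_{2}^{2}=o_{P}(sL).$$
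With probability tending to one, $\beta^{1}\in\Theta(s)$ and $\|\beta^{1}-\beta^{0}\|_{2}^{2}\geq(1-7/L)\,2x^{2}sL$. Consequently, with probability tending to one,
$$\|\hb(y^{1},G(\beta^{1}))-\beta^{1}\|_{2}^{2}\geq(1-o(1))\,2x^{2}sL.$$
So $c\geq x^{2}/(1-\alpha)$. Now let $x$ increase to $x_{\alpha}$.

\textbf{Preliminaries for sufficiency.} By a diagonal argument, the set of attainable pairs $(c,\rho)$ is closed. So for part i we may assume that $x=\sqrt{c(1-\alpha)}$ satisfies $x^{2}>\max(\kappa,x_{\alpha}^{2})$. It is enough to attain both bounds up to $O(\eta)$ for all small $\eta$. We use (\ref{est1}) with $x^{\prime}\in(x_{\alpha},x)$ and with $\eta<x^{2}-\kappa$ so small that (\ref{count1}) holds.

Let $\beta\in\Theta(d)$ with $1\leq d\leq p/L$. All estimates below are uniform in $d$ and $\beta$. We always have $|y_{j}-\hb_{j}|\leq\lambda_{1}$, so the loss is at most $2\|\epsilon\|_{2}^{2}+2p\lambda_{1}^{2}$ for every $G$. By the Cauchy--Schwarz inequality, events of probability $O(p^{-3})$ contribute $o(1)$ to the risks, and we ignore them.

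By (\ref{count1}), the terms of $N$ are bounded by $p^{\alpha/2}$ and $\text{Var}(N)\leq p^{2\alpha-2\eta}+dp^{\alpha-2\eta}$. Bernstein's inequality shows that, outside an event of probability $O(p^{-3})$,
\begin{eqnarray}
\label{bern}
|N-\E N|\leq(s+d)/L^{2}.
\end{eqnarray}
We will also use $T_{d}=\sum_{j}\epsilon_{j}^{2}\I\{|\epsilon_{j}|>t_{d}\}$, which has $\E T_{d}=O(d\,t_{d})=o(\psi(d))$.

\textbf{Loss from the label-free step.} A coordinate outside $K$ with rank $i$ has $|y_{j}|<\lambda_{i}$. Hence, for every $G$,
$$\|(y-\hb)_{S}\|_{2}^{2}\leq\|y_{S\setminus K}\|_{2}^{2}\leq\sum_{i\leq d}\lambda_{i}^{2}\leq 2(1+\eta)^{2}d\log(e^{2}p/d).$$
Since $\E\|\epsilon_{S}\|_{2}^{2}\leq d=o(\psi(d))$, it follows that
\begin{eqnarray}
\label{lossS}
\E\max_{G}\|(\hb-\beta)_{S}\|_{2}^{2}\leq\{(1+\eta)^{2}+o(1)\}\psi(d).
\end{eqnarray}

Let $V=|K\setminus S|$. If $V\leq d$, every member of $K\setminus S$ has $|\epsilon_{j}|\geq\lambda_{2d}>t_{d}$ for large $p$. So these coordinates contribute at most $T_{d}$. If $V=v>d$, then $v$ noise variables are at least $(1+\eta)t_{\min(2v,\overline{d})}$ in absolute value. Each is so with probability at most $2v\delta_{p}/(ep)$, where $\delta_{p}=(2/L)^{2\eta}$. A union bound gives $\PP(V=v)\leq(2\delta_{p})^{v}$. As $\E\max_{j}\epsilon_{j}^{4}=O(L^{2})$ and $\psi(d)\geq 2L$, we conclude that
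\begin{eqnarray}
\label{lossK}
\E\|\epsilon_{K\setminus S}\|_{2}^{2}\leq\E T_{d}+CL\sum_{v\geq 1}v(2\delta_{p})^{v/2}=o(\psi(d)).
\end{eqnarray}
The rest of the loss comes from $A\setminus(S\cup K)$ and is at most
\begin{eqnarray}
\label{lossA}
|A\setminus S|\,(t_{d}-\tau)_{+}^{2}+T_{d}.
\end{eqnarray}

\textbf{Risk under arbitrary labels.} By (\ref{count1}) and (\ref{count2}), $\E N\leq(1+o(1))d$. If $d<s/(2L)$, then (\ref{bern}) gives $N<s/L$, so $A$ is empty for every $G$. If $d\geq s/(2L)$, it gives $|A|\leq\widehat{s}\leq(1+o(1))d$ for every $G$, and in this range $\tau/t_{d}\geq\sqrt{c}-o(1)$. Adding (\ref{lossS}), (\ref{lossK}) and (\ref{lossA}), we obtain
$$\rho(\hb)\leq(1+\eta)^{2}+(1-\sqrt{c})_{+}^{2}+o(1).$$

\textbf{Proposals under fixed labels.} Fix any partition $G$. The number of $j\in G_{k}\setminus S$ with $|y_{j}|>\tau$ is binomial with mean at most $q_{k}p^{-x^{2}}$. It reaches $n_{k}$ with probability at most
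$$(eq_{k}p^{-x^{2}}/n_{k})^{n_{k}}\leq p^{-\eta M}\leq p^{-4}.$$
Outside an event of probability $p^{-3}$, we therefore have $|P\setminus S|\leq|P|/M$. This implies
\begin{eqnarray}
\label{falseP}
|P\setminus S|\leq d/(M-1)\leq\eta d.
\end{eqnarray}
By (\ref{lossK}) and (\ref{lossA}), the expected loss outside $S$ is then at most $(\eta+o(1))\psi(d)$.

\textbf{Risk under correct labels.} Now let $d=s$ and let $G$ be correct. For $j\in S$ we have $|y_{j}-\hb_{j}|\leq\tau$, unless $|y_{j}|>\tau$ and $j\notin A$. Such an exceptional $j$ lies either in a group that is not prominent or in $P\setminus A$. The number of the first kind is at most
$$M^{2}\big(r+rq\,p^{\eta-x^{2}}\big)=o(s).$$
For the second kind, let $s_{1}=\#\{j:|\beta_{j}|\geq x^{\prime}\sqrt{2L}\}$. By (\ref{count2}) and (\ref{bern}), $\widehat{s}\geq s_{1}-o(s)$. By (\ref{falseP}),
$$|P|\leq s_{1}+\#\{j\in S:|\epsilon_{j}|>(x-x^{\prime})\sqrt{2L}\}+\eta s.$$
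So $|P\setminus A|=(|P|-\widehat{s})_{+}$ has mean at most $(\eta+o(1))s$. It follows that
$$\E\|(y-\hb)_{S}\|_{2}^{2}\leq s\tau^{2}+(\eta+o(1))s\lambda_{1}^{2}.$$
Here $s\tau^{2}\sim c\,\psi(s)$ and $s\lambda_{1}^{2}=O(\psi(s))$, while $\E\|\epsilon_{S}\|_{2}^{2}=o(\psi(s))$. Adding the loss outside $S$ gives $R(\hb)\leq\{c+O(\eta)+o(1)\}\psi(s)$. This proves part i.

For part ii, omit the count and take $A=P$. Only $x^{2}>\kappa+\eta$ is then needed. The bound on $R(\hb)$ still holds, since $P\setminus A$ is empty. Combining (\ref{lossS}) with the bound following (\ref{falseP}) gives $\rho^{\circ}(\hb)\leq(1+\eta)^{2}+\eta+o(1)$.\qed

\section{Proof of Theorems \ref{thm_general} and \ref{thm_select}}\label{app_c}
\emph{Proof of Theorem \ref{thm_general}.} \textbf{The upper bound.} Let $D=\|X(\overline{\beta}-\beta)\|_{2}$, $U=\|\epsilon-\epsilon^{\prime}\|_{2}^{2}-2n$ and $u_{n}=8\sqrt{n\log n}$. Since $\epsilon-\epsilon^{\prime}$ is independent of $\overline{\beta}$, there is a standard normal $Z$ with
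\begin{eqnarray}
\label{Dhat}
\widehat{D}^{2}=\big(D^{2}+2\sqrt{2}DZ+U-u_{n}\big)_{+}.
\end{eqnarray}
We have $\E U^{2}=8n$. The bound $\PP(\chi_{n}^{2}-n\geq 2\sqrt{nz}+2z)\leq e^{-z}$ of \cite{lm00}, with $z=\log n$, gives $\PP(U>u_{n})\leq 1/n$. Hence $\E(U-u_{n})_{+}\leq 3$ and $\E\widehat{D}^{2}\leq 2\E D^{2}+5$. For every $G$ we have $\|X(\hb-\beta)\|_{2}\leq D+\widehat{D}$. So (\ref{base}) gives $R_{d}^{*}(\hb)\leq C\psi(d)$, and in particular $R(\hb)\leq C\psi(s)$.

Completing the square in (\ref{Dhat}) shows that
$$(D-\widehat{D})_{+}\leq\sqrt{2}|Z|+(2Z^{2}+|U|+u_{n})^{1/2},$$
so $\E(D-\widehat{D})_{+}^{2}\leq Cu_{n}$. By (\ref{est2}), $\|X(\hb-\widetilde{\beta})\|_{2}=(\|X(\widetilde{\beta}-\overline{\beta})\|_{2}-\widehat{D})_{+}$. Therefore
$$\|X(\hb-\beta)\|_{2}\leq 2\|X(\widetilde{\beta}-\beta)\|_{2}+(D-\widehat{D})_{+},$$
and part i follows.

\textbf{The lower bound.} Let $c_{1}=\min(\xi/2,1/4)$ and $s_{1}=\min(s,\lfloor\sqrt{n/\log n}\rfloor)$. Draw $\beta$ by setting $s_{1}$ uniformly chosen entries equal to $\sqrt{c_{1}\log n}$. Then $T=\|\beta\|_{2}^{2}=c_{1}s_{1}\log n$ is at least a constant multiple of $\min\{\psi(s),\sqrt{n\log n}\}$. Since $R(\hb)\geq R_{\text{opt}}$, it suffices to prove that $R(\hb)\geq T/16$.

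Let $\PP_{1}$ be the law of $(X,y)$ under this prior, let $\PP_{0}$ be its law at $\beta=0$, and put $\Lambda=d\PP_{1}/d\PP_{0}$. Let $\beta^{\prime}$ be an independent copy of $\beta$. For large $n$ we have $0\leq\beta^{T}\beta^{\prime}\leq T\leq n/8$. Integrating over the rows of $X$ gives
$$\E_{0}\Lambda^{2}=\E e^{\beta^{T}X^{T}X\beta^{\prime}}=\E\bigg\{\Big(1-\frac{\beta^{T}\beta^{\prime}}{n}\Big)^{2}-\frac{T^{2}}{n^{2}}\bigg\}^{-n/2}\leq e^{T^{2}/n}\,\E e^{2\beta^{T}\beta^{\prime}}.$$
The overlap of the two supports is hypergeometric, and its moment generating function is at most the binomial one. So $\E e^{2\beta^{T}\beta^{\prime}}\leq\exp(s_{1}^{2}n^{2c_{1}}/p)\leq e$. If $s_{1}\leq n^{1/4}$, then $T^{2}/n\leq 1$. Otherwise $T^{2}/n\leq c_{1}^{2}\log n\leq(\log s_{1})/4$. Thus $\E_{0}\Lambda^{2}\leq e^{2}s_{1}^{1/4}$.

Let $\mathcal{A}=\{\max_{G}\|X\hb(y,G)\|_{2}^{2}\geq T/8\}$. Since $0\in\Theta(1)$, Markov's inequality gives $\PP_{0}(\mathcal{A})\leq 8\rho\psi(1)/T\leq C/s_{1}$, where $C$ depends on $\xi$ and $\rho$. By the Cauchy--Schwarz inequality, $\PP_{1}(\mathcal{A})\leq Cs_{1}^{-3/8}$. This is at most $1/4$ if $s_{0}$ is large. Also $\|X\beta\|_{2}^{2}\geq T/2$ with probability at least $3/4$. So, with probability at least $1/2$, the loss of $\hb(y,G(\beta))$ is at least $(\sqrt{T/2}-\sqrt{T/8})^{2}=T/8$.\qed

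\medskip
\emph{Proof of Theorem \ref{thm_select}.} Let $x<1$ and use the block prior of Appendix \ref{app_b} with $p^{\prime}=p$ and $\theta=x$. Draw $\beta$, $y$ and $\beta^{\prime}$ as in the proof of Theorem \ref{thm_ineq}, and let $\widehat{S}=\widehat{S}(y,G(\beta^{\prime}))$. Fix $\delta>0$. The labels are correct for $\beta^{\prime}$, so $\PP(|\widehat{S}|\geq\delta s)\geq\text{TPR}-\delta$. On this event, given $y$ and $\beta^{\prime}$, the expected proportion of $\widehat{S}$ that lies in the support of $\beta$ is
$$\frac{1}{|\widehat{S}|}\sum_{j\in\widehat{S}}\pi_{j}\leq\bigg(\frac{1}{\delta s}\sum_{j}\pi_{j}^{2}\bigg)^{1/2}.$$
The right hand side has mean $o(1)$ by (\ref{block}). Hence $\text{FDR}^{*}\geq\text{TPR}-\delta-o(1)$, and $\delta$ is arbitrary.

If $x>1$, select the covariates with $|y_{j}|>\sqrt{2\log(p/s)}$. The expected numbers of false selections and of missed true covariates are both $o(s)$, which gives the second claim.\qed

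\end{document}
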